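# A Sharp Factor of Five for Kernel Saddle-Point Approximation of 2-Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the population Wasserstein barycenter problem on a finite support and its relaxation by Tiapkin, Gasnikov and Dvurechensky, in which the Kantorovich potential is a kernel function of the input measure. If the admissible potentials include the constants, every solution of the relaxation is within a factor 5 of the optimal value for the squared Euclidean cost, and within a factor 3 for a metric cost. With an unpenalized intercept, the factor 5 is sharp on fine one-dimensional grids for every continuous kernel that separates points and every large radius. The arithmetic mean of the measures already achieves the factor 2.

For the linear and Gaussian kernels, an exactly optimal potential of bounded norm in the class does not remove either factor. We construct such instances, with repeated support points, on which Kernel Mirror Descent with its published step-sizes stays near these ratios with high probability. This holds for every number of iterations with the linear kernel, and for $\exp(\Omega(\varepsilon^{-1/2}))$ iterations with the Gaussian kernel, where $\varepsilon$ is the order of the error.

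---

A population Wasserstein barycenter [1] of a random measure $\xi$ minimizes the expected transportation cost $F(r)=\mathbb E\,\mathcal W(r,\xi)$. When the measures arrive as a stream, one can minimize $F$ by stochastic approximation, at the price of one transport problem per sample [4]. Tiapkin, Gasnikov and Dvurechensky [15] proposed to avoid these inner problems. They write $F(r)$ as a supremum over functions that assign a Kantorovich potential to each measure. Following an idea of [6], they restrict these functions to a ball of radius $R$ in a reproducing kernel Hilbert space (RKHS). Their algorithm, Kernel Mirror Descent (KMD), solves the restricted saddle-point problem with duality gap $\varepsilon$ in $O(nR^2/\varepsilon^2)$ iterations, up to logarithms and normalization, where $n$ is the support size.

This bound concerns the restricted problem. It is transferred to the barycenter problem in [15, Section 3.3] under the hypothesis that the ball contains an optimal potential function, by an appeal to [2, Lemma 1]. Without the hypothesis there is no guarantee on $F$. Yet the experiments of [15] use small radii and the linear kernel, and they often produce good barycenters. This leads to the following question.

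*How good a barycenter is a solution of the restricted problem, and how much does it help if the class contains an optimal potential?*

We determine the worst-case approximation ratio and show that the hypothesis does not improve it.

1. If the class contains the constant potentials, the ratio is at most 5 for the squared Euclidean cost and at most 3 for a metric cost (Theorem 1). KMD with such a class attains these ratios in expectation, up to an additive $O(N^{-1/2})$ after $N$ iterations (Corollary 1).
2. For kernel balls with an unpenalized intercept, the constant 5 is sharp on a fine uniform grid on the line. Two measures suffice, for every continuous kernel that separates points and every large radius (Theorem 2).
3. For the linear and Gaussian kernels, the ratios 5 and 3 are approached even when the ball contains an exactly optimal potential. The bad point has restricted duality gap zero for the linear kernel, and an exponentially small gap for the Gaussian kernel (Theorem 3).
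4. On instances with repeated support points, KMD with its published initialization and step-sizes returns such a point with high probability. With the Gaussian kernel this holds up to an exponential number of iterations (Theorem 4).

Thus the bound of [15] on the restricted gap does not bound the error of the barycenter, even under the hypothesis made there. Our examples do not contradict the bound on the restricted gap itself.

The closest approximation results we know are the factor 2 for barycenters on the union of the input supports [3] and for the arithmetic mean [10, Proposition 4.3]. Our upper bound extends the coupling argument behind the latter. Kernel saddle-point methods have been developed further in [5], but we are not aware of an earlier approximation ratio for the restricted barycenter problem. Restricting a multiplier to a subspace replaces constraints by moment conditions, as is known for dual linear decision rules [8]. In offline reinforcement learning, Zhan et al. [16] show on an example with finite function classes that an unregularized primal-dual method can fail although the optimal variables belong to the classes. Spurious saddle points of a different origin occur in neural optimal transport [7]. We also use the duality between polynomial approximation and moment matching [9], and Markov's inequality for polynomials in the manner of [12].

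**Notation.** $\Delta^n$ is the probability simplex, $e_i$ is the $i$-th coordinate vector, and $u$ is the uniform distribution on $[n]$. We write $r(S)=\sum_{i\in S}r_i$ and $\|C\|_\infty=\max_{i,j}C_{ij}$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$.

## 1 Preliminaries

### 1.1 Background on optimal transport

Each label $i\in[n]$ is placed at a site $x_i$. Several labels may share a site, which we use only in Section 4. We consider two cases.

- In the *quadratic case*, $C_{ij}=\|x_i-x_j\|_2^2$ in a Euclidean space, and we put $\rho=5$.
- In the *metric case*, $C_{ij}=d(x_i,x_j)$ in a metric space, and we put $\rho=3$.

**Dual problem.** Let $\mathcal W(r,c)$ be the optimal transportation cost between $r,c\in\Delta^n$. For $\mu\in\mathbb R^n$ define
$$\mu^C_i=\min_j\,(C_{ij}+\mu_j),\qquad \Phi(r,\mu,c)=\langle\mu^C,r\rangle-\langle\mu,c\rangle .$$
By Kantorovich duality, $\mathcal W(r,c)=\max_\mu\Phi(r,\mu,c)$, and the maximum is attained with $\|\mu\|_\infty\le\|C\|_\infty$ [13, 15]. Hence
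$$|\mathcal W(r,c)-\mathcal W(r,c')|\le\|C\|_\infty\|c-c'\|_1. \tag{1}$$

**Barycenter.** For a random $\xi\in\Delta^n$, let $F(r)=\mathbb E\,\mathcal W(r,\xi)$, $F^*=\min_{\Delta^n}F$ and $\bar\xi=\mathbb E\xi$. A minimizer of $F$ is denoted by $r^*$.

### 1.2 Restricted saddle-point problems

A *potential function* is a bounded measurable map $f:\Delta^n\to\mathbb R^n$. For a class $\mathcal F$ of such maps, put
$$L(r,f)=\mathbb E\,\Phi(r,f(\xi),\xi),\qquad F_{\mathcal F}(r)=\sup_{f\in\mathcal F}L(r,f),\qquad V_{\mathcal F}=\min_r F_{\mathcal F}(r).$$
We always have $F_{\mathcal F}\le F$. A minimizer of $F_{\mathcal F}$ is a *restricted barycenter*. The *restricted duality gap* of a pair $(z,f)$ is $F_{\mathcal F}(z)-\min_rL(r,f)$. A potential function $f^*$ is *optimal* if $\min_rL(r,f^*)=F^*$.

For any random $\xi'\in\Delta^n$ defined jointly with $\xi$, duality gives
$$L(r,f)\le\mathbb E\,\mathcal W(r,\xi')+\mathbb E\langle f(\xi),\xi'-\xi\rangle. \tag{2}$$
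In our examples the class can hardly distinguish $\xi'$ from $\xi$, so the last term is small.

**Kernel classes.** Let $\mathcal K$ be a kernel on $\Delta^n$ with RKHS $\mathcal H$, and let $\kappa^2=\sup_c\mathcal K(c,c)<\infty$. For $f\in\mathcal H^n$ write $\|f\|^2=\sum_j\|f_j\|_{\mathcal H}^2$, so that $\|f(c)\|_2\le\kappa\|f\|$. We use the ball and the ball with an unpenalized intercept,
$$\mathcal B_R=\{f\in\mathcal H^n:\|f\|\le R\},\qquad \mathcal F_R=\{\mu+f:\ \mu\in\mathbb R^n,\ f\in\mathcal B_R\}.$$
The linear kernel is $\langle c,c'\rangle$ and the Gaussian kernel is $\exp(-s\|c-c'\|_2^2)$ with $s>0$. Both have $\kappa=1$.

### 1.3 Kernel Mirror Descent

Fix step-sizes $\alpha,\beta>0$ and a closed convex set $\mathcal Y\subseteq\mathcal H^n$ containing $0$. KMD starts from $r_1=u$ and $f_1=0$. At step $t$ it draws an independent sample $\xi_t$, sets $\mu_t=f_t(\xi_t)$, and picks $J_i\in\arg\min_j(C_{ij}+\mu_{t,j})$ for each $i$. With $c_t=\sum_ir_{t,i}e_{J_i}$, the update is
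$$r_{t+1}\propto r_t\,e^{-\alpha\mu_t^C},\qquad f_{t+1}=\Pi_{\mathcal Y}\big(f_t+\beta\,\mathcal K(\cdot,\xi_t)(c_t-\xi_t)\big).$$
The output is $\tilde r=\frac1N\sum_{t=1}^N r_t$. This is the method analysed in [15]. The pseudocode there (Algorithm 2) clips the entries of $\mu_t$ to $[-1,1]$ instead of projecting, and we call it the *clipped form*.

We need the usual one-step inequality for mirror descent [11].

**Proposition 1.** *For $z\in\Delta^n$ and $h\in\mathcal Y$, let $\Lambda_t=\mathrm{KL}(z\|r_t)/\alpha+\|f_t-h\|^2/(2\beta)$. Then*
$$\Lambda_{t+1}-\Lambda_t\le\Phi(z,f_t(\xi_t),\xi_t)-\Phi(r_t,h(\xi_t),\xi_t)+\omega,\qquad \omega=\frac{\alpha\|C\|_\infty^2}{8}+\beta\kappa^2 .$$

*Proof.* The entries of $\mu_t^C$ lie in an interval of length $\|C\|_\infty$. By Hoeffding's lemma, the first term of $\Lambda_t$ increases by at most
$$\Phi(z,\mu_t,\xi_t)-\Phi(r_t,\mu_t,\xi_t)+\alpha\|C\|_\infty^2/8 .$$
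The projection is nonexpansive and $\|c_t-\xi_t\|_2^2\le2$. So the second term increases by at most $\langle\mu_t-h(\xi_t),c_t-\xi_t\rangle+\beta\kappa^2$. Since $c_t-\xi_t$ is a supergradient of $\Phi(r_t,\cdot,\xi_t)$ at $\mu_t$, this inner product is at most $\Phi(r_t,\mu_t,\xi_t)-\Phi(r_t,h(\xi_t),\xi_t)$. Adding the two bounds gives the claim. ∎

## 2 Upper bounds

We begin with a guarantee that needs no assumption on the optimal potential.

**Theorem 1.** *Let $\mathcal F$ contain every constant function $\mu$ with $\|\mu\|_\infty\le\|C\|_\infty$. Then, for every $r\in\Delta^n$,*
$$F(r)\le\begin{cases}2F^*+F_{\mathcal F}(r)&\text{in the metric case},\\[2pt] F^*+\big(\sqrt{F^*}+\sqrt{F_{\mathcal F}(r)}\big)^2&\text{in the quadratic case}.\end{cases} \tag{3}$$
*In particular, every restricted barycenter satisfies $F(r)\le\rho F^*$.*

**Remark 1.** For the class of all constants, $F_{\mathcal F}(r)=\mathcal W(r,\bar\xi)$. Then (3) gives the known factor 2 for the mean $\bar\xi$. As the class grows, $V_{\mathcal F}$ increases and the bound on restricted barycenters becomes *worse*. Theorem 2 shows that this deterioration is real.

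*Proof.* Constant potentials give $\mathcal W(r,\bar\xi)\le F_{\mathcal F}(r)$. So it suffices to prove (3) with $\mathcal W(r,\bar\xi)$ in place of $F_{\mathcal F}(r)$.

We construct four random sites. Draw $Y\sim r^*$ independently of $\xi$. Given $(Y,\xi)$, draw $X$ from a measurably chosen optimal plan between $r^*$ and $\xi$. Given $Y$, draw $X'$ from the conditional law of $X$ given $Y$, independently of $(\xi,X)$. Then $X'\sim\bar\xi$. Finally, given $X'$, draw $Z$ from an optimal plan between $\bar\xi$ and $r$, using fresh randomness.

The triple $(Y,X',Z)$ is independent of $\xi$. Hence, conditionally on $\xi$, the pair $(Z,X)$ couples $r$ and $\xi$. The pairs $(Y,X)$ and $(Y,X')$ have expected cost $F^*$, and $(X',Z)$ has expected cost $\mathcal W(r,\bar\xi)$. The metric case now follows from the triangle inequality.

In the quadratic case let $M=\mathbb E[X\mid Y]$. Given $Y$, the vector $X-M$ is centered and independent of $Z$. Therefore
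$$F(r)\le\mathbb E\|Z-X\|_2^2=\mathbb E\|X-M\|_2^2+\mathbb E\|Z-M\|_2^2 .$$
We have $\mathbb E\|X'-M\|_2^2=\mathbb E\|X-M\|_2^2\le\mathbb E\|X-Y\|_2^2=F^*$. Minkowski's inequality applied to $Z-M=(Z-X')+(X'-M)$ proves (3). The last claim follows from $V_{\mathcal F}\le F^*$. ∎

**Corollary 1.** *Suppose that $\mathcal Y$ contains the constant functions of Theorem 1 and that their norms are at most $R_0$. Then KMD with $\alpha=\sqrt{8\log n/N}/\|C\|_\infty$ and $\beta=R_0/(\kappa\sqrt{2N})$ satisfies*
$$\mathbb EF(\tilde r)\le\rho F^*+8\kappa R_0/\sqrt N .$$

For the linear kernel one can take $R_0=n\|C\|_\infty$.

*Proof.* Let $\hat\xi=\frac1N\sum_t\xi_t$. Sum Proposition 1 with $z=r^*$ and a constant $h$, and maximize over $h$. For every realization of the samples,
$$\mathcal W(\tilde r,\hat\xi)\le\frac1N\sum_t\mathcal W(r^*,\xi_t)+\|C\|_\infty\sqrt{\frac{\log n}{2N}}+\kappa R_0\sqrt{\frac2N}.$$
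We have $\mathbb E\|\hat\xi-\bar\xi\|_1\le\sqrt{n/N}$ and $\sqrt n\,\|C\|_\infty\le\kappa R_0$. So (1) gives $\mathbb E\,\mathcal W(\tilde r,\bar\xi)\le F^*+4\kappa R_0/\sqrt N$. By the preceding proof, $F(r)\le2F^*+\mathcal W(r,\bar\xi)$ in the metric case and $F(r)\le3F^*+2\mathcal W(r,\bar\xi)$ in the quadratic case. ∎

## 3 Lower bound for general kernels

In this section the sites are $0,1,\dots,n-1$ and $C_{ij}=(i-j)^2$. Put $d_{\mathcal K}(c,c')=\|\mathcal K(\cdot,c)-\mathcal K(\cdot,c')\|_{\mathcal H}$. A kernel *separates points* if $d_{\mathcal K}(c,c')>0$ whenever $c\ne c'$. The linear and Gaussian kernels do so.

The example consists of two translates of a comb. A potential of limited size matches each tooth with the nearest tooth of the other comb, and this is not the optimal matching.

**Theorem 2.** *Fix integers $a>b\ge1$ and $\delta\in(0,1)$. There is $c_0>0$ such that the following holds for all large $n$ and every continuous kernel on $\Delta^n$ that separates points. For every sufficiently large $R$ there is a population of two equally likely measures such that, for every $R'\in[R,\,c_0\sqrt n\,R]$,*
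$$\Big(\frac ba\Big)^2\le\frac{V_{\mathcal F_{R'}}}{F^*}\le\Big(\frac ba\Big)^2+\delta,$$
*and every restricted barycenter $r$ for $\mathcal F_{R'}$ satisfies*
$$\frac{F(r)}{F^*}\ge1+(1-\delta)\Big(1+\frac ba\Big)^2 .$$

**Remark 2.** Letting $b/a\to1$ shows that the constant 5 is sharp. Other values of $b/a$ show that the quadratic bound in (3) is sharp for every value of $V_{\mathcal F}/F^*$. The population depends on $R$, and its optimal value tends to zero as $R$ grows.

**Remark 3.** It is suggested in [15] to double the radius until convergence. In Theorem 2, the restricted value is almost unchanged and the restricted barycenter remains wrong over $\frac12\log_2n-O(1)$ consecutive doublings.

*Proof.* Let $\ell=a+b$, $m=\lfloor n/(2\ell)\rfloor-1$, and $y_j=2\ell j$ for $j\in[m]$. Define
$$S_\pm=\{y_j\pm a:\ j\in[m]\},\qquad Z=\{y_j+\ell:\ j\in[m-1]\}.$$
Each $x\in Z$ has $x-b\in S_+$ and $x+b\in S_-$. Let $\sigma_\pm$ be uniform on $S_\pm$. The population takes the two values
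$$\xi_\pm=(1-\tau)e_0+\tau\sigma_\pm .$$

The distance $d=d_{\mathcal K}(\xi_+,\xi_-)$ is continuous in $\tau$, zero at $\tau=0$ and positive at $\tau=1$. For large $R$ we can therefore choose $\tau\in(0,1]$ with $Rd=3a^2\sqrt m$. For a suitable $c_0$, all the radii in the statement then satisfy
$$3a^2\sqrt m\le R'd\le\delta m. \tag{4}$$

The pairs $(\mu_+,\mu_-)=(f(\xi_+),f(\xi_-))$ with $f\in\mathcal F_{R'}$ are exactly those with $\|\mu_+-\mu_-\|_2\le R'd$. Necessity is the Cauchy–Schwarz inequality. For sufficiency, add a suitable constant to the function $(\mu_+-\mu_-)\big(\mathcal K(\cdot,\xi_+)-\mathcal K(\cdot,\xi_-)\big)/d^2$.

**The true objective.** Let $r^*=(1-\tau)e_0+\frac\tau m\sum_je_{y_j}$. On the line, $\mathcal W$ is the squared $L^2$ distance between quantile functions. The quantile functions of $\xi_\pm$ are that of $r^*$ plus or minus $a\mathbf 1_{(1-\tau,1]}$. Hence $F(r)=\tau a^2+\mathcal W(r,r^*)$. Since $Z$ is at distance at least $\ell$ from the support of $r^*$,
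$$F^*=\tau a^2,\qquad F(r)\ge\tau a^2+\ell^2\,r(Z). \tag{5}$$

**Upper bound on the restricted value.** Let $p=y_1-a$ and $q=y_m+a$. Put
$$z=(1-\tau)e_0+\frac\tau m\sum_{x\in Z}e_x+\frac\tau{2m}(e_p+e_q),\qquad \xi'_\pm=\xi_\pm\pm\frac\tau{2m}(e_p-e_q).$$
Moving the mass on $Z$ by $\mp b$ turns $z$ into $\xi'_\pm$, so $\mathcal W(z,\xi'_\pm)\le\tau b^2$. By (2) and (4),
$$V_{\mathcal F_{R'}}\le\tau b^2+\frac{\tau\sqrt2}{4m}R'd\le\tau(b^2+\delta). \tag{6}$$

**Lower bound on the restricted objective.** Let $\theta\in\{b^2,b^2+1\}$. Define $\mu_\pm$ to be $0$ on $S_\pm$, $\theta$ at the site $0$, and $2a^2$ elsewhere. Then $\|\mu_+-\mu_-\|_2=2a^2\sqrt{2m}$, so this pair is admissible by (4). At a site $x$,
$$\frac{\mu^C_{+,x}+\mu^C_{-,x}}2=\min_{i,j}\Big[\Big(x-\frac{i+j}2\Big)^2+\Big(\frac{i-j}2\Big)^2+\frac{\mu_{+,i}+\mu_{-,j}}2\Big].$$

If $i\notin S_+\cup\{0\}$ or $j\notin S_-\cup\{0\}$, the bracket is at least $a^2\ge\theta$. If $i=j=0$, it is at least $\theta$. In the remaining cases, either $|i-j|\ge2b+2$, or $|i-j|=2b$ and $(i+j)/2\in Z$. Thus the minimum is at least $b^2$ for $x\in Z$ and at least $\theta$ for $x\notin Z$. Since $\langle\mu_\pm,\xi_\pm\rangle=(1-\tau)\theta$, we obtain
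$$F_{\mathcal F_{R'}}(r)\ge\tau\theta-(\theta-b^2)\,r(Z).$$

The choice $\theta=b^2$ gives $V_{\mathcal F_{R'}}\ge\tau b^2$. The choice $\theta=b^2+1$, together with (6), shows that every restricted barycenter has $r(Z)\ge(1-\delta)\tau$. Now apply (5). ∎

## 4 Lower bounds with an optimal potential in the class

In Theorem 2 the class comes close to the optimal value but does not reach it. We now make it contain an exactly optimal potential. Throughout this section $\mathcal K$ is the linear or the Gaussian kernel, and
$$\gamma_k=\begin{cases}0&\text{for the linear kernel},\\ e^s2^{-k}&\text{for the Gaussian kernel}.\end{cases}$$

### 4.1 Moment matching

We need a random amount of mass $v$ that is usually zero, but that polynomials cannot distinguish from an amount $v'$ bounded away from zero.

**Proposition 2.** *Let $k\ge1$, $\delta\in(0,1/2]$ and $\zeta=\delta^2/(32k^2)$. There is a finitely supported random pair $(v,v')\in[0,\frac14]\times[\zeta,\frac12]$ such that*
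$$\Pr[v=0]\ge1-\delta,\qquad \zeta\le\mathbb Ev\le(1+\delta)\zeta,\qquad \mathbb E|v-v'|\le3\zeta,$$
*and $\mathbb E[(v-v')q(v)]=0$ for every polynomial $q$ of degree at most $k$.*

*Proof.* Let $v_0=\delta/(16k^2)$ and $I=[v_0,\frac14]$. Let $q$ have degree at most $k$, and put $B=\max_{[0,1/4]}|q|$. Markov's inequality for polynomials gives $|q'|\le8k^2B$ on $[0,\frac14]$. Hence $B\le\max_I|q|+\delta B/2$, and so
$$|q(0)|\le(1+\delta)\max_I|q| .$$

By the separation theorem, the functional $q\mapsto q(0)$ lies in $1+\delta$ times the convex hull of the functionals $q\mapsto\pm q(x)$, $x\in I$. So there are finitely many distinct $x_j\in I$ and weights $\nu_j\ne0$ such that, for all these $q$,
$$q(0)=\sum_j\nu_jq(x_j),\qquad 1\le\sum_j|\nu_j|\le1+\delta .$$

Set
$$\Pr[v=0]=\frac w\zeta,\qquad \Pr[v=x_j]=\frac{w|\nu_j|}{x_j-\zeta},$$
where $w\le\zeta$ is the normalizing constant. Let $v'=2x_j-\zeta$ if $v=x_j$ and $\nu_j<0$, and let $v'=\zeta$ otherwise. Then
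$$\mathbb E[(v-v')q(v)]=w\Big(\sum_j\nu_jq(x_j)-q(0)\Big)=0 .$$
Moreover, $\mathbb E|v-v'|=w(1+\sum_j|\nu_j|)\le3\zeta$ and $\mathbb E(v-\zeta)=w(\sum_j|\nu_j|-1)\in[0,\delta\zeta]$. Finally, $\Pr[v>0]\le\mathbb Ev/v_0\le2\zeta/v_0=\delta$. ∎

### 4.2 Spurious saddle points

**Theorem 3.** *Let $\delta\in(0,1)$. There is $A$, depending only on $\delta$ and $s$, with the following property. For every $k\ge1$, in both the metric and the quadratic case, there is an instance with $n\le A$, a finitely supported population and $k^{-2}/A\le F^*\le k^{-2}$, for which the statements below hold. One site carries four labels, and in the quadratic case the sites are planar.*

*(i) There are an optimal potential function $f^*\in\mathcal B_A$ and a point $z$ with $F(z)\ge(\rho-\delta)F^*$ such that, for every $R\ge A$, the restricted duality gap of $(z,f^*)$ for $\mathcal B_R$ and for $\mathcal F_R$ is at most $R\gamma_k$.*

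*(ii) In the quadratic case the sites can be perturbed, without changing $F^*$, so that the following holds. If $R\ge A$, $R\gamma_k\le k^{-4}/A$ and $\mathcal F\in\{\mathcal B_R,\mathcal F_R\}$, then $V_{\mathcal F}\ge(1-\delta)F^*$ and every restricted barycenter satisfies $F(r)\ge(5-\delta)F^*$.*

**Remark 4.** For the linear kernel, $(z,f^*)$ is an exact saddle point for all $R\ge A$. So (i) shows that the metric constant 3 in Theorem 1 is also sharp. For the Gaussian kernel, a restricted gap of $\exp(-\Omega(\varepsilon^{-1/2}))$ does not certify accuracy $\varepsilon$, although $n$ and $\|f^*\|$ stay bounded. In (i) the true barycenter also solves the restricted problem. Part (ii) shows that a small perturbation makes *all* restricted solutions bad.

*Proof.* It suffices to prove the claims with $O(\delta)$ in place of $\delta$, where the implied constants are absolute. We may assume that $1/\delta$ is an integer and $\delta\le1/4$.

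**The sites.** Take a cycle with $4m$ vertices, colored periodically $Y,X_+,Z,X_-$. Add one more site $O$ carrying four labels $o_1,\dots,o_4$. Fix $m\ge256$ with $4\cos^2(\pi/(4m))\ge4-\delta$.

In the quadratic case the cycle is a regular polygon with unit sides, $O$ is its center, and $\lambda=4\cos^2(\pi/(4m))$. In the metric case neighbors are at distance 1, all other pairs of distinct sites are at distance 2, and $\lambda=2$.

Until the proof of (ii), we use only the following properties. Neighbors on the cycle have cost 1, all other pairs of distinct sites have cost at least $\lambda$, and $\lambda\ge\max\{2,\rho-1-\delta\}$. We write $u_S$ for the uniform distribution on the labels of a class $S$.

**The population.** Take $(v,v')$ from Proposition 2 and an independent uniform sign $g$. Define
$$\xi=\Big(\frac12-v\Big)u_Y+v\,u_{X_g}+\frac12u_O+\frac g8(e_{o_1}-e_{o_2})+\psi(v)(e_{o_3}-e_{o_4}),$$
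$$\xi'=\xi+(v'-v)(u_{X_g}-u_Y).$$
For the linear kernel take $\psi=0$. For the Gaussian kernel take
$$\psi(v)=\sqrt{\frac1{256}+\frac{v-2v^2}{2m}} .$$
This function is holomorphic in a neighborhood of the disc $|v|\le\frac12$, and $|\psi|<\frac18$ on that disc. It is chosen so that $\|\xi\|_2^2$ is a constant $\sigma\le1$ on the support of the population.

Both $\xi$ and $\xi'$ lie in $\Delta^n$, and $\mathbb E(\xi'-\xi)=0$. The last two terms of $\xi$ move no mass between sites, so they do not affect transport costs.

**The optimal potential.** Let $\chi\in\mathbb R^n$ equal $-1$ on $X_+$, $+1$ on $X_-$, and $0$ elsewhere. Since $|\chi_i-\chi_j|\le C_{ij}$, we have $(g\chi)^C=g\chi$. Therefore
$$\Phi(r,g\chi,\xi)=v+g\langle\chi,r\rangle. \tag{7}$$
Any potential function with $f^*(\xi)=g\chi$ thus has $L(r,f^*)=\mathbb Ev$ for all $r$. On the other hand, $r^*=\frac12u_Y+\frac12u_O$ satisfies $\mathcal W(r^*,\xi)\le v$. Hence $F^*=\mathbb Ev$ and $f^*$ is optimal.

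When $v=0$, all mass on $Z$ must be moved at cost at least $\lambda$ per unit. Using this on $\{v=0\}$ and (7) on $\{v>0\}$, we get
$$F(r)\ge\mathbb Ev+(1-\delta)\lambda\,r(Z). \tag{8}$$

We now bound the norm of $f^*$. We have $g=\langle w,\xi\rangle$ with $w=4(e_{o_1}-e_{o_2})$, which settles the linear case. The Gaussian RKHS consists of the functions
$$\phi(c)=e^{-s\|c\|_2^2}\sum_{j\ge0}\sqrt{\frac{(2s)^j}{j!}}\;\langle w_j,c^{\otimes j}\rangle, \tag{9}$$
and $\|\phi\|_{\mathcal H}^2$ is the least value of $\sum_j\|w_j\|^2$ over such representations [14, Theorem 4.21]. On the support, the first factor is the constant $e^{-s\sigma}$. So $g$ is the restriction of a function of norm at most $4e^s/\sqrt s$, and $1$ is the restriction of a function of norm at most $e^s$. Since $\|\chi\|_2=\sqrt{2m}$, we can choose $f^*$ with norm bounded in terms of $\delta$ and $s$.

**The kernel hardly distinguishes $\xi'$ from $\xi$.** We claim that
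$$\mathbb E\langle f(\xi),\xi'-\xi\rangle\le\gamma_k\|f\|\qquad\text{for all }f\in\mathcal H^n. \tag{10}$$
Condition on $g$ and put $\phi(c)=\langle f(c),u_{X_g}-u_Y\rangle$. Then $\|\phi\|_{\mathcal H}\le\|f\|$, and we must bound $\mathbb E[(v'-v)\phi(\xi)]$. For the linear kernel, $\phi(\xi)$ is affine in $v$, so this expectation vanishes.

For the Gaussian kernel, the formula for $\xi$ extends holomorphically to $|v|\le\frac12$, with Hermitian norm at most 1. Replace the first factor of (9) by $e^{-s\sigma}$. By the Cauchy–Schwarz inequality, this extends $v\mapsto\phi(\xi)$ holomorphically to the same disc, with modulus at most $e^s\|f\|$. By Cauchy's estimates, its Taylor polynomial of degree $k$ approximates it on $[0,\frac14]$ within $e^s2^{-k}\|f\|$. Proposition 2 and $3\zeta\le1$ now give (10).

**Proof of (i).** Let
$$z=\Big(\frac12-\zeta\Big)u_Y+\zeta u_Z+\frac12u_O .$$
To transport $z$ to $\xi'$, move mass $\zeta$ from $Z$ and mass $v'-\zeta\ge0$ from $Y$ to the neighboring vertices of $X_g$. This costs $v'$, and $\mathbb Ev'=\mathbb Ev$. By (2) and (10),
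$$L(z,f)\le F^*+\gamma_k\|f\|\qquad\text{for all }f\in\mathcal H^n. \tag{11}$$
Adding an intercept to $f$ does not affect this bound, because $\mathbb E(\xi'-\xi)=0$. This proves the bound on the gap. By (8),
$$\frac{F(z)}{F^*}\ge1+\lambda\,\frac{1-\delta}{1+\delta}\ge\rho-O(\delta).$$

**Proof of (ii).** Move every vertex of $Z$ towards the midpoint of its two neighbors, until its cost to each of them is $1-\tau$. Take $\tau=c_1\zeta$, where $c_1=c_1(\delta)\le\delta$ is small enough that this is possible and no cost changes by more than $\delta$.

Let $f^\circ(\xi)=g\chi+2\cdot\mathbf 1_Z$. As above, $f^\circ$ can be chosen in $\mathcal H^n$ with bounded norm. For the new costs, $f^\circ(\xi)^C$ equals $g\chi$ outside $Z$ and $-\tau$ on $Z$. The same transport plan from $z$ to $\xi'$ now costs $v'-\tau\zeta$. Hence
$$L(r,f^\circ)=\mathbb Ev-\tau r(Z),\qquad L(z,f)\le\mathbb Ev-\tau\zeta+\gamma_k\|f\| . \tag{12}$$
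The argument for (8), with $f^\circ$ in place of $f^*$, gives
$$F(r)\ge\mathbb Ev+\big((1-\delta)(\lambda-\delta)-\tau\big)\,r(Z). \tag{13}$$

The cost of $r^*$ has not changed, so $F^*=\mathbb Ev$ still holds. By (12), $V_{\mathcal F}\ge\mathbb Ev-\tau\ge(1-\delta)F^*$. For large $A$, the assumption on $R$ implies $R\gamma_k\le\delta\tau\zeta$. Then (12) forces $r(Z)\ge(1-\delta)\zeta$ for every restricted barycenter, and (13) completes the proof. ∎

**Remark 5.** Consider the perturbed instance with the linear kernel, and run KMD with $f^\circ\in\mathcal Y$. Summing Proposition 1 for the pair $(z,f^\circ)$ and using (12) gives
$$\tau\big(\zeta-\mathbb E\,\tilde r(Z)\big)\le\frac{\log n}{\alpha N}+\frac{\|f^\circ\|^2}{2\beta N}+\omega .$$
By (13), $\liminf_{N\to\infty}\mathbb EF(\tilde r)\ge(5-O(\delta))F^*$ for *any* step-sizes with $\alpha,\beta\to0$ and $\alpha N,\beta N\to\infty$. Together with Corollary 1, this makes 5 the exact asymptotic ratio of linear KMD.

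### 4.3 Kernel Mirror Descent

It remains to show that the algorithm can select the spurious solution when an exactly optimal potential is available. For $\kappa=1$ and radius parameter $\overline R$, the step-sizes in Algorithm 2 of [15] satisfy
$$\beta\le\frac{\overline R}{\sqrt N},\qquad \alpha=\frac{\beta\log n}{n\overline R^2}. \tag{14}$$
That paper also assumes that the measures and a barycenter are strictly positive. Our instance meets these assumptions.

**Theorem 4.** *Let $\delta\in(0,1)$. There are $\overline R>0$ and $A$, depending only on $\delta$ and $s$, with the following property. For every $k\ge1$, in both the metric and the planar quadratic case, there is an instance with repeated sites such that:*

- *$n\le Ak^5$, $\|C\|_\infty=1$ and $k^{-2}/A\le F^*\le k^{-2}$;*
- *all measures of the population and some barycenter are strictly positive;*
- *an optimal potential function $f^*$ lies in $\mathcal B_{\overline R}$.*

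*Run KMD for $N$ steps, where $N\gamma_k\le1$, with step-sizes satisfying (14). Use either the clipped form or the projection onto any closed convex set containing $0$ and $f^*$. Then, with probability at least $1-\delta$, every convex combination $r$ of $r_1,\dots,r_{N+1}$ satisfies*
$$F(r)\ge(\rho-\delta)F^* .$$

**Remark 6.** For the linear kernel there is no restriction on $N$. For the Gaussian kernel, an error of order $\varepsilon=k^{-2}$ persists for $e^{-s}2^k$ iterations. On the same instance, the iteration bound of [15, Theorem 3] is $O(k^9)$.

*Proof.* We start from the instance of Theorem 3(i), which has $n_0=4m+4$ labels, and again allow $O(\delta)$ in place of $\delta$. We make three changes. The first two fix the normalization and bring the initial point close to $z$. The third gives positivity.

**Scaling.** Choose $\overline R$ with $\overline R\,(1+\sqrt{6n_0/\delta})\le1$. Multiply all costs and $f^*$ by a small constant $h=h(\delta,s)$, so that $\|f^*\|\le\overline R$. Then move the site $O$ away from the cycle until $\|C\|_\infty=1$. Inequality (11) remains valid, and the right side of (8) is multiplied by $h$.

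**Repeated sites.** Add $n-n_0$ labels at the sites of $Y$, $Z$ and $O$, in numbers proportional to the masses of $z$. This is possible whenever $n-n_0$ is a multiple of $m/\zeta$. Extend $\xi$, $\xi'$ and $f^*$ by zero.

The functions $F(r)$ and $L(r,f)$ depend on $r$ only through the masses of the sites. So we may take $z$ to be uniform on the new labels. For $n\ge2n_0$ we then have $\mathrm{KL}(z\|u)\le2n_0/n$. Choose $n=O(k^5)$ large enough that also
$$\frac{\log n}n\le\min\Big\{\overline R^2,\ \frac{\delta^3\zeta^2}{3n_0}\Big\}. \tag{15}$$

**Positivity.** Replace each $c\in\{\xi,\xi',z,r^*\}$ by $(1-\eta)c+\eta u$, where $\eta=\delta h\zeta$. The transport plans extend by leaving $\eta u$ in place. The potential $hg\chi$ remains optimal, and now $F^*=(1-\eta)h\,\mathbb Ev$.

On the new support, the Gaussian kernel equals the Gaussian kernel with parameter $s(1-\eta)^2$ on the old support. For the linear kernel, $g$ remains linear and $\xi$ remains affine in $v$. So (11) still holds. The bound on $\|f^*\|$ grows by at most a factor 2, which we allow for when choosing $h$. By convexity, $\mathrm{KL}(z\|u)$ does not increase. By (1) and (8),
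$$F(r)\ge h\big(\mathbb Ev+(1-\delta)\lambda\,r(Z)-2\delta\zeta\big). \tag{16}$$

**The iterates stay near $z$.** Consider first the projected form, and let $\Lambda_t$ be as in Proposition 1 for the pair $(z,f^*)$. Each step increases $\|f_t\|$ by at most $\sqrt2\beta$. Hence $\gamma_k\|f_t\|\le\sqrt2\beta$ for $t\le N+1$. Since $L(r_t,f^*)=F^*$, Proposition 1 and (11) give
$$\mathbb E[\Lambda_{t+1}\mid\xi_1,\dots,\xi_{t-1}]\le\Lambda_t+\omega',\qquad \omega'=\alpha/8+3\beta .$$
So $\Lambda_t+(N+1-t)\omega'$ is a nonnegative supermartingale. By (14) and (15),
$$\beta(\Lambda_1+N\omega')\le\frac{2n_0\overline R^2}{\log n}+\frac{\overline R^2}2+\frac{\log n}{8n}+3\overline R^2\le3n_0\overline R^2 .$$

By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$ we have $\beta\Lambda_t\le3n_0\overline R^2/\delta$ for all $t\le N+1$. On this event,
$$\|f_t-f^*\|^2\le\frac{6n_0\overline R^2}\delta,\qquad \mathrm{KL}(z\|r_t)\le\frac{3n_0\log n}{\delta n}\le\delta^2\zeta^2 .$$

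Pinsker's inequality gives $r_t(Z)\ge z(Z)-\delta\zeta\ge(1-2\delta)\zeta$. The same bound holds for every convex combination $r$ of the iterates. Now (16) yields $F(r)\ge(\rho-O(\delta))F^*$.

Finally, take $\mathcal Y=\mathcal H^n$. On the same event $\|f_t\|\le1$ for all $t\le N+1$, by the choice of $\overline R$. Clipping therefore never changes $\mu_t$, and the clipped form follows the same trajectory. ∎

## 5 Conclusion

Restricting the Kantorovich potentials to a class that contains the constants gives a barycenter within a factor 5 of optimal for the quadratic cost, and within a factor 3 for a metric cost. Both constants are sharp, and both exceed the factor 2 of the arithmetic mean. For the linear and Gaussian kernels, the presence of an optimal potential in the class does not repair this. An optimal potential certifies the optimal value, but rejecting a wrong barycenter can require a different potential that the class does not contain.

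These are worst-case statements, and they leave room for the good behavior observed in [15]. Theorem 4 uses repeated sites and the step-sizes (14). We do not know whether, with an exactly optimal potential in the class, the ratio 5 persists for all step-sizes. The sharp constants for other powers of the Euclidean distance also remain open.
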